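\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\MM}{{\rm MM}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cP}{{\mathcal P}}

\numberwithin{equation}{section}

\begin{document}
\title[Smoothness and truncated heavy tails]{Sharp smoothness conditions in the Central Limit Theorem for truncated heavy tailed processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much path smoothness guarantees the central limit theorem for two classes of heavy tailed processes, truncated hard in the supremum norm. The first class consists of processes in the domain of normal attraction of an $\alpha$-stable law whose Lipschitz constant has tail $O(u^{-\alpha})$. The second consists of symmetric $\alpha$-stable processes with Lipschitz paths. A necessary and sufficient condition on the compact metric parameter space is found for the first class, and also for the second if $\alpha\neq1$. On $[0,1]$, for all $0<\alpha<2$, the modulus of continuity $(\log 1/h)^{-\beta}$ suffices for the first class exactly when $\beta>1/\alpha$, and for the second exactly when $\beta>\min(1,2-\alpha)/\alpha$.
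\end{abstract}
\keywords{heavy tails, truncation, central limit theorem, stable processes, majorizing measures, probability on Banach spaces}
\maketitle

\section{Introduction}\label{sec:intro}
A power tail that is cut off at a low enough level produces Gaussian sums in finite dimensions. For random functions, a Gaussian limit also requires some regularity of the paths. One may then ask whether the regularity that is enough for light tails is enough for truncated heavy tails, and if not, how much is needed.

Let $(T,d)$ be a compact metric space, and give $C(T)$ the supremum norm. Let $H,H_1,H_2,\ldots$ be i.i.d.\ in $C(T)$ and in the domain of normal attraction of a non-constant $\alpha$-stable vector $\mathcal V$, $0<\alpha<2$. That is, for some $a_n\in C(T)$,
\begin{equation}\label{DNA}
n^{-1/\alpha}\Bigl(\sum_{j=1}^nH_j-a_n\Bigr)\Longrightarrow{\mathcal V}\,.
\end{equation}
The observations truncated at level $M_n$, and their sums, are
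\begin{equation}\label{model}
X_{nj}:=\frac{M_nH_j}{M_n\vee\|H_j\|}\,,\qquad S_n:=\sum_{j=1}^nX_{nj}\,.
\end{equation}
This is the model of \cite{CS} and \cite{C}, without overshoot beyond the level $M_n$. Under \eqref{DNA}, $u^\alpha P(\|H\|>u)$ has a finite positive limit. The hard truncation regime of those papers is therefore
$$
M_n\longrightarrow\infty\,,\qquad\lambda_n:=nM_n^{-\alpha}\longrightarrow\infty\,,
$$
and we call such a sequence $(M_n)$ \emph{hard}. With $B_n:=[nM_n^2P(\|H\|>M_n)]^{1/2}$, the question is whether
\begin{equation}\label{CLT}
B_n^{-1}(S_n-ES_n)\Longrightarrow\gamma\quad\text{for a Gaussian measure $\gamma$ on $C(T)$.}
\end{equation}

\cite{CS} proved such convergence in finite dimensions. \cite{C} characterized it in separable Banach spaces by a small ball criterion and a moment bound, and proved it in spaces of type $2$. He also gave two examples in $c_0$, in one of which it fails. His criterion concerns the sums themselves, and his type $2$ theorem does not apply to $C(T)$ for infinite $T$.

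For light tails, smoothness of the paths can take the place of type $2$. A process with a square integrable Lipschitz norm satisfies the central limit theorem under an entropy or majorizing measure condition on $T$ \citep{JM,Hei}. On $[0,1]$, the modulus $(\log1/h)^{-\beta}$ with $\beta>1/2$ is enough. The reason is that the inclusion of the Lipschitz functions in $C(T)$ is then an operator of type $2$ \citep{Z}. For stable limits of untruncated sums of continuous processes, see \cite{MP}.

We find exactly how far the truncated theorem can be extended in this direction. Theorem \ref{t1} identifies the spaces $T$ on which \eqref{CLT} holds for all $H$ satisfying \eqref{DNA} whose Lipschitz constant has tail $O(u^{-\alpha})$. Theorem \ref{t2} does the same for symmetric $\alpha$-stable (S$\alpha$S) processes with Lipschitz paths, when $\alpha\ne1$. For $\alpha=1$ its necessary and its sufficient condition do not quite meet. For the moduli $(\log1/h)^{-\beta}$ on $[0,1]$ there is no gap at any $\alpha$, and the two answers are
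$$
\beta>\frac1\alpha\qquad\text{and}\qquad\beta>\frac{\min(1,2-\alpha)}\alpha\,.
$$
Thus, even under hard truncation, the tail index decides how smooth the paths must be. The first threshold always exceeds the light tailed exponent $1/2$. The second exceeds it for $\alpha<4/3$, and is below it for $\alpha>4/3$. At or below the second threshold, a single stable process violates \eqref{CLT} for every hard sequence.

The direct part of Theorem \ref{t1} is a short chaining argument, close to the bracketing theorem of \cite{AGOZ}. The main work lies in the counterexamples, and in the two estimates that weaken the condition for stable processes. The counterexamples follow the idea of \cite{T} of passing to an ultrametric subset, in the form given by \cite{MN}. Section \ref{sec:clt} states the results and proves the direct parts. The two examples of Section \ref{sec:examples} prove the converse parts.

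\section{A Central Limit Theorem for truncated Lipschitz processes}\label{sec:clt}
The letters $C$ and $c$ denote finite positive constants that may change from line to line. We use symmetrization, the contraction principle, L\'evy's inequalities, the It\^o--Nisio theorem and the equivalence of Gaussian moments as they appear in \cite{LT}.

Under \eqref{DNA}, the law of $H/\|H\|$ given $\|H\|>u$ converges, as $u\to\infty$, to the normalized spectral measure $\sigma$ of $\mathcal V$; see \cite{AG}. Lemma 2.1 of \cite{C} states that for every hard sequence and every $f\in C(T)'$,
\begin{equation}\label{fdd}
B_n^{-1}f(S_n-ES_n)\Longrightarrow N\Bigl(0,\frac2{2-\alpha}\int f^2\,d\sigma\Bigr)\,.
\end{equation}

Put $\Lip(x):=\sup_{s\ne t}|x(s)-x(t)|/d(s,t)$. Let $\cL_\alpha(T)$ be the class of those $H$ that satisfy \eqref{DNA} and
\begin{equation}\label{tail}
\sup_{u>0}u^\alpha P(\Lip(H)>u)<\infty\,.
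\end{equation}
Write $B(t,r)$ for a closed ball of $T$, and ${\mathcal N}(r)$ for the number of balls of radius $r$ needed to cover $T$. Let $(w_i)_{i\ge1}$ be positive and summable, and let $0<\theta\le1/2$. We say that the majorizing measure condition $\MM(w_i,\theta)$ holds if some probability measure $\mu$ on $T$ satisfies
$$
\lim_{l\to\infty}\,\sup_{t\in T}\,\sum_{i>l}w_i\Bigl[\log\frac1{\mu(B(t,2^{-i}))}\Bigr]^\theta=0\,.
$$
The classical condition for light tails is $\MM(2^{-i},1/2)$.

\begin{theorem}\label{t1} Let $0<\alpha<2$.
\begin{enumerate}
\item If $\MM(2^{-i\alpha/2},1/2)$ holds, then \eqref{CLT} holds for every $H\in\cL_\alpha(T)$ and every hard sequence.
\item If it fails, then for every hard sequence there is a symmetric $H\in\cL_\alpha(T)$, attracted to a one-dimensional stable law, for which \eqref{CLT} fails.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2} For $\alpha\ne1$, consider the condition
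\begin{equation}\label{stablecond}
\begin{cases}
\MM(2^{-i\alpha/2},1-\alpha/2)&\text{if }1<\alpha<2\,,\\
\MM(c_i2^{-i\alpha/2},1/2)\text{ for all positive }(c_i)\in\ell_2&\text{if }0<\alpha<1\,.
\end{cases}
\end{equation}
\begin{enumerate}
\item If \eqref{stablecond} holds, then \eqref{CLT} holds for every non-zero S$\alpha$S process $H$ with Lipschitz paths and every hard sequence.
\item If \eqref{stablecond} fails, then there is a non-zero S$\alpha$S process $H$ with Lipschitz paths for which \eqref{CLT} fails for every hard sequence.
\end{enumerate}
For $\alpha=1$, the conclusion of (1) is true under $\MM(2^{-i/2},1/2)$. The conclusion of (2) is true if $\MM(i^{-1}2^{-i/2},1/2)$ fails and $\log{\mathcal N}(r)=O(r^{-p})$ for some $p$.
\end{theorem}

For the proofs, fix $n$ and write $M=M_n$ and $\lambda=\lambda_n$. Let $(\vep_j)$ be a Rademacher sequence independent of $(H_j)$, and set
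$$
x_j:=\frac{H_j}{M\vee\|H_j\|}\,,\qquad R_k:=\sum_{j=1}^k\vep_jx_j\,,\qquad j,k\ge1\,.
$$
With $\delta_i:=2^{3-i}$, define
\begin{equation}\label{osc}
\osc_i(x):=\sup_{d(s,t)\le\delta_i}|x(s)-x(t)|\le\min\{2\|x\|,\delta_i\Lip(x)\}\,.
\end{equation}
The first lemma reduces \eqref{CLT} to estimates at a single scale.

\begin{lemma}\label{l:chain} Assume \eqref{DNA} and $\MM(w_i,\theta)$, and let $(M_n)$ be hard. Suppose that there is $C$ such that, for all large $n$ and all $i,m\ge1$,
\begin{gather}
nE\osc_i(x_1)^2\le C\lambda w_i^2\,,\label{var}\\
E\max_{(s,t)\in\cP}|R_n(s)-R_n(t)|\le C\lambda^{1/2}w_im^\theta\,,\label{max}
\end{gather}
whenever $\cP$ is a set of at most $e^{3m}$ pairs with $d(s,t)\le\delta_i$. Then \eqref{CLT} holds. If $\theta=1/2$, then \eqref{max} follows from \eqref{var}.
\end{lemma}

\begin{proof}
Given $(x_j)$, the subgaussian maximal inequality bounds the mean of the maximum in \eqref{max} by $C[m\sum_{j\le n}\osc_i(x_j)^2]^{1/2}$. This proves the last assertion.

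Let $\mu$ be the measure in $\MM(w_i,\theta)$. It has full support, so by compactness $\inf_t\mu(B(t,r))>0$ for each $r>0$. For $m\in\{1,2,4,\ldots\}$, choose a maximal subset $T_{i,m}$ of $\{t:\mu(B(t,2^{-i}))\ge e^{-m}\}$ whose mutual distances exceed $2^{1-i}$. The balls of radius $2^{-i}$ around its points are disjoint, so $|T_{i,m}|\le e^m$.

Let $m_i(t)$ be the least such $m$ with $\mu(B(t,2^{-i}))\ge e^{-m}$. It is non-decreasing in $i$, and at most $1+2\log[1/\mu(B(t,2^{-i}))]$. Choose $\pi_i(t)\in T_{i,m_i(t)}$ within $2^{1-i}$ of $t$. Each $\pi_i$ has finite range. The set
$$
\cP_{i,m}:=\{(\pi_i(t),\pi_{i-1}(t)):m_i(t)=m\}
$$
consists of at most $2e^{2m}\le e^{3m}$ pairs, at distance at most $\delta_i$. Let $W_{i,m}$ be the maximum in \eqref{max} for this set, taken to be $0$ if the set is empty.

By the Efron--Stein inequality and \eqref{var}, ${\rm Var}(W_{i,m})\le C\lambda w_i^2$. Hence
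$$
\Delta_{i,m}:=(W_{i,m}-EW_{i,m}-\lambda^{1/2}w_im^\theta)_+
$$
has mean at most $C\lambda^{1/2}w_im^{-\theta}$, which is summable over dyadic $m$. By continuity of $R_n$ and \eqref{max},
$$
|R_n(t)-R_n(\pi_l(t))|\le\sum_{i>l}W_{i,m_i(t)}\le C\lambda^{1/2}\sum_{i>l}w_im_i(t)^\theta+\sum_{i>l}\sum_m\Delta_{i,m}\,.
$$
Put $Z_n:=B_n^{-1}(S_n-ES_n)$. Since $B_n\sim cM\lambda^{1/2}$, symmetrization yields
$$
\lim_{l\to\infty}\limsup_{n\to\infty}E\sup_{t\in T}|Z_n(t)-Z_n(\pi_l(t))|=0\,.
$$
This approximation by finitely many coordinates, together with \eqref{fdd}, gives weak convergence in $\ell^\infty(T)$ to a tight Gaussian law; see Theorems 1.5.4 and 1.5.6 in \cite{VW}. As $C(T)$ is closed in $\ell^\infty(T)$, \eqref{CLT} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(1)]
By \eqref{osc} and \eqref{tail},
$$
E\osc_i(x_1)^2\le\int_0^22uP\bigl(\Lip(H)>uM/\delta_i\bigr)\,du\le C(\delta_i/M)^\alpha\,.
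$$
This is \eqref{var} with $w_i=2^{-i\alpha/2}$, and Lemma \ref{l:chain} applies with $\theta=1/2$.
\end{proof}

To go below $\theta=1/2$ we need the next lemma. It says that once the expected maximum of $D$ bounded random walks has reached $\log D$, it grows at most like the square root of time. Comparisons of this kind go back to the Sudakov minoration for Rademacher processes in Chapter 4 of \cite{LT}. The proof uses Lindeberg's method with a smooth maximum, as in \cite{Cha}.

\begin{lemma}\label{l:block} Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d.\ symmetric random vectors in $[-\frac12,\frac12]^D$, and let $\Sigma_k:=\xi_1+\dots+\xi_k$. For all integers $q,k\ge1$,
$$
E\max_{a\le D}\Sigma_{qk}(a)\le3q^{1/2}\Bigl[E\max_{a\le D}\Sigma_k(a)+\log D\Bigr]\,.
$$
\end{lemma}

\begin{proof}
Let $\Psi(y):=\log\sum_ae^{y(a)}$. Fix $y$, and put $p_a:=e^{y(a)-\Psi(y)}$ and $\bar z(a):=z(a)-\sum_bp_bz(b)$. For a bounded random vector $z$ with mean zero,
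$$
E\Psi(y+z)-\Psi(y)=E\log\sum_ap_ae^{\bar z(a)}\,.
$$
Note that $|\bar\xi(a)|\le1$ and $\sum_ap_a\bar\xi(a)=0$. Let $v:=\sum_ap_aE\bar\xi(a)^2$. We have $e^u\ge1+u+u^2/3$ on $[-1,1]$ and $\log(1+u/3)\ge u/4$ on $[0,1]$. Therefore
$$
E\Psi(y+\xi)-\Psi(y)\ge v/4\,.
$$
For $z:=\Sigma_q/(3q^{1/2})$, on the other hand,
$$
Ee^{\bar z(a)}=\Bigl[E\cosh\frac{\bar\xi(a)}{3q^{1/2}}\Bigr]^q\le\exp\bigl(E\bar\xi(a)^2/9\bigr)\le1+E\bar\xi(a)^2/4\,.
$$
Jensen's inequality now gives $E\Psi(y+z)\le\Psi(y)+v/4\le E\Psi(y+\xi)$, for every $y$. Applying this to $k$ independent blocks in turn, we get $E\Psi(\Sigma_{qk}/(3q^{1/2}))\le E\Psi(\Sigma_k)$. It remains to note that $\max_ay(a)\le\Psi(y)\le\max_ay(a)+\log D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(1), including $\alpha=1$]
Choose $K$ so that $P(\Lip(H)>K)\le1/4$. By L\'evy's inequality and stability,
$$
P\Bigl(\max_{j\le k}\Lip(H_j)>Kk^{1/\alpha}\Bigr)\le1/2\,,\qquad k\ge1\,.
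$$
This implies \eqref{tail}, so $H\in\cL_\alpha(T)$. The case $\alpha=1$ is thus contained in Theorem \ref{t1}(1).

Let $\alpha>1$. We already know \eqref{var} with $w_i=2^{-i\alpha/2}$, and must check \eqref{max} with $\theta=1-\alpha/2$. Fix $i$, $m$ and $\cP$, assume $M\ge4$, and put
$$
e(k):=E\max_{(s,t)\in\cP}|R_k(s)-R_k(t)|\,,\qquad u:=(mM/\delta_i)^\alpha\ge1\,.
$$
By \eqref{tail}, $E\Lip(H)<\infty$. The contraction principle and stability give
\begin{equation}\label{ek}
e(k)\le\delta_iM^{-1}k^{1/\alpha}E\Lip(H)\le Cm(k/u)^{1/\alpha}\,.
\end{equation}
If $n\le u$, it follows that $e(n)\le Cm(n/u)^{1/2}$. If $n>u$, take $k:=\lceil u\rceil\le2u$ and $q:=\lceil n/k\rceil\le2n/u$. Apply Lemma \ref{l:block} to the vectors with coordinates $\pm\vep_j(x_j(s)-x_j(t))/4$, $(s,t)\in\cP$. Since $e(\cdot)$ is non-decreasing, \eqref{ek} gives
$$
e(n)\le e(qk)\le Cq^{1/2}[e(k)+m]\le Cm(n/u)^{1/2}
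$$
in this case as well. As $m(n/u)^{1/2}=\lambda^{1/2}\delta_i^{\alpha/2}m^{1-\alpha/2}$, this proves \eqref{max}.

Let $\alpha<1$. We may write $H=\sum_jr_jv_j$, an absolutely convergent series, where $(r_j,v_j)$ is a Poisson process with intensity $c\alpha r^{-1-\alpha}dr\,\sigma(dv)$. The measure $\sigma$ is symmetric, so L\'evy's inequality gives
$$
1-\exp\Bigl(-cK^{-\alpha}\int\Lip(v)^\alpha\sigma(dv)\Bigr)=P\Bigl(\sup_jr_j\Lip(v_j)>K\Bigr)\le\frac12\,.
$$
Hence $\int\Lip(v)^\alpha\sigma(dv)<\infty$. Define
$$
c_i^2:=2^{i\alpha}\int\min\{1,2^{-i}(1+\Lip(v))\}\,\sigma(dv)>0\,.
$$
Since $\alpha<1$, we have $\sum_ic_i^2\le C\int(1+\Lip(v))^\alpha\sigma(dv)<\infty$.

Now use $\osc_i(H)\le\sum_jr_j\osc_i(v_j)$, the Mecke formula for Poisson processes, and $\|H+rv\|\ge|r-\|H\||$. They give
$$
E\osc_i(x_1)\le C\int\osc_i(v)\,\sigma(dv)\cdot\sup_{h\ge0}\int_0^\infty\frac{r^{-\alpha}\,dr}{M\vee|r-h|}\,.
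$$
With $\psi(r):=r^{-\alpha}/(M\vee r)$, the last integrand is at most $\psi(r)+\psi(|r-h|)$. The supremum is therefore at most $3\int_0^\infty\psi=CM^{-\alpha}$. As $\osc_i(x_1)\le2$, we obtain \eqref{var} with $w_i=c_i2^{-i\alpha/2}$. Lemma \ref{l:chain} with $\theta=1/2$ finishes the proof.
\end{proof}

On an interval the conditions become integral tests.

\begin{corollary}\label{cor} Let $T=[0,1]$ and $d(s,t)=\omega(|s-t|)$, where $\omega$ is continuous, concave and strictly increasing, with $\omega(0)=0$. For each class below, \eqref{CLT} holds for all non-zero members and all hard sequences if and only if the integral beside it converges at $0$:
$$
\begin{array}{ll}
\cL_\alpha(T),\ 0<\alpha<2:&\displaystyle\int_0\frac{\omega(h)^{\alpha/2}}{(\log1/h)^{1/2}}\,\frac{dh}h\,,\\[3ex]
\text{S$\alpha$S with $d$-Lipschitz paths, }1<\alpha<2:&\displaystyle\int_0\Bigl[\frac{\omega(h)}{\log1/h}\Bigr]^{\alpha/2}\,\frac{dh}h\,,\\[3ex]
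\text{S$\alpha$S with $d$-Lipschitz paths, }0<\alpha<1:&\displaystyle\int_0\omega(h)^\alpha\,\frac{dh}h\,.
\end{array}
$$
If $\omega(h)=(\log1/h)^{-\beta}$ near $0$, the criterion is $\beta>1/\alpha$ for $\cL_\alpha(T)$. It is $\beta>\min(1,2-\alpha)/\alpha$ for the S$\alpha$S class, including $\alpha=1$.
\end{corollary}

\begin{proof}
For large $i$ put $h_i:=\omega^{-1}(2^{-i})$. We claim that $\MM(w_i,\theta)$ is equivalent to $\sum_iw_i(\log1/h_i)^\theta<\infty$. If the series converges, take Lebesgue measure for $\mu$. Conversely, every $\mu$ satisfies $\int_0^1\mu(B(t,2^{-i}))\,dt\le2h_i$. So $\mu(B(t,2^{-i}))\le4h_i$ on a set of Lebesgue measure at least $1/2$, and the claim follows on integrating over $t$.

By the duality of $\ell_2$, the second line of \eqref{stablecond} becomes $\sum_i2^{-i\alpha}\log(1/h_i)<\infty$. For $a,b>0$, Fubini's theorem shows that $\sum_i2^{-ia}(\log1/h_i)^b$ and $\int_0\omega(h)^a(\log1/h)^{b-1}dh/h$ converge together. The three tests now follow from Theorems \ref{t1} and \ref{t2}.

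For the logarithmic modulus, $\log1/h_i=2^{i/\beta}$ and $\log{\mathcal N}(r)=O(r^{-1/\beta})$. So $\MM(2^{-i/2},1/2)$ holds for $\beta>1$, and $\MM(i^{-1}2^{-i/2},1/2)$ fails for $\beta\le1$. This settles $\alpha=1$.
\end{proof}

\section{Examples}\label{sec:examples}
Example 1 proves Theorem \ref{t1}(2), and Example 2 proves the negative assertions of Theorem \ref{t2}. Both are built from one system of bump functions.

To find that system we use Theorem 1.1 of \cite{MN}, with their parameter equal to $1/2$. It gives an absolute constant $k_0\in\mathbb N$ with the following property. For every probability measure $\mu$ on a finite metric space $(F,d)$, there are a probability measure $\nu$ with support $S\subset F$ and an ultrametric $\rho\le d$ on $S$ such that
\begin{equation}\label{skeleton}
\nu(\{s\in S:\rho(s,t)\le r\})\le\mu(B(t,2^{k_0}r))^{1/2}\,,\qquad t\in S,\ r>0\,.
\end{equation}

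\begin{lemma}\label{l:tree} Suppose that $0<q_0\le w_{i+1}/w_i\le q_1<1$ for all $i$, and that $\MM(w_i,\theta)$ fails. Let $\kappa\ge0$. Then there are finite intervals $I_1<I_2<\cdots$ of positive integers and disjoint finite index sets $\cA_i$, $i\in\bigcup_lI_l$, with the following properties. To each $A\in\cA_i$ belong a function $\phi_A:T\to[0,1]$ of norm $1$ and a number $m_A\in\{1,2,4,\ldots\}$, such that:
\begin{enumerate}
\item[(a)] $m_A\ge i^\kappa$, $\sum_{A\in\cA_i}e^{-m_A}\le1$, and $\phi_A\phi_{A'}=0$ for distinct $A,A'\in\cA_i$;
\item[(b)] for all finite linear combinations,
$$
\Lip\Bigl(\sum_Ay_A\phi_A\Bigr)\le C\max_i\max_{A\in\cA_i}2^i|y_A|\,;
$$
\item[(c)] $\inf_lE\|G_l\|>0$, where, with independent standard normal $g_A$,
$$
G_l:=\sum_{i\in I_l}w_iY_i\,,\qquad Y_i:=\sum_{A\in\cA_i}m_A^{\theta-1/2}g_A\phi_A\,.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Put $J_\mu(t):=\sum_{i\ge1}w_i[\log1/\mu(B(t,2^{-i}))]^\theta$. We claim that for some $c>0$ there are finite sets $F\subset T$ of arbitrarily small diameter such that
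\begin{equation}\label{bigF}
\max_{t\in F}J_\mu(t)\ge c\quad\text{for every probability measure $\mu$ on $F$.}
\end{equation}
Suppose not. Then for each $k$, every finite set of small enough diameter carries a probability measure $\mu$ with $J_\mu\le1/k$ on that set. The same follows for closed sets of that diameter. Indeed, take finite subsets increasing to a dense set, and a weak limit of their measures. Then apply Fatou's lemma, noting that $\limsup\mu_j(B(t_j,r))\le\mu(B(t,r))$ if $t_j\to t$ and $\mu_j\Rightarrow\mu$.

For each $k$, cover $T$ by finitely many such closed sets. Let $\mu$ be a mixture, with positive coefficients, of all the measures obtained for all $k$. There are then constants $C_k$ with
$$
\sup_{t\in T}\sum_{i>l}w_i\Bigl[\log\frac1{\mu(B(t,2^{-i}))}\Bigr]^\theta\le\frac1k+C_k\sum_{i>l}w_i\,.
$$
Thus $\MM(w_i,\theta)$ holds, which is a contradiction.

\emph{Step 2: a tree.} Fix $F$ as in \eqref{bigF}, and let $i_0$ be the largest integer with $2^{-i_0}\ge{\rm diam}\,F$. Note that $i_0$ can be made arbitrarily large. We first make $J_\mu$ constant on $F$, as \cite{MN} do. The function $\mu\mapsto1/(1+J_\mu(t))$ is continuous on the simplex of probability measures on $F$, and vanishes exactly when $\mu(\{t\})=0$. Normalizing these functions to have sum $1$ gives a continuous self-map of the simplex that sends each face into itself. Such a map is onto, by Brouwer's theorem. A preimage $\mu$ of the barycenter has $J_\mu$ constant on $F$, and hence $J_\mu\ge c$ on $F$.

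Apply \eqref{skeleton} to this $\mu$. Let $\cA_i$ be the partition of $S$ into closed $\rho$-balls of radius $2^{-i}$. Cells of different levels are regarded as different indices. The partitions are nested, $\cA_{i_0}=\{S\}$, and distinct cells of $\cA_i$ are at $d$-distance greater than $2^{-i}$. For $t\in A\in\cA_i$, put $\ell_i(t):=\log1/\nu(A)$, which is $0$ for $i\le i_0$. By \eqref{skeleton} and $w_{i+k_0}\ge q_0^{k_0}w_i$, there is a finite interval $I=\{i_0+1,\ldots,i_1\}$ with
\begin{equation}\label{branch}
\sum_{i\in I}w_i\ell_i(t)^\theta\ge c'\,,\qquad t\in S\,,
\end{equation}
where $c'>0$ does not depend on $F$. For $i\in I$ and $A\in\cA_i$, define
$$
m_A:=i^\kappa+\log\frac1{\nu(A)}\,,\qquad\phi_A(t):=\min\bigl\{1,(2-2^{i+3}d(t,A))_+\bigr\}\,.
$$
Thus $\phi_A(t)=1$ if $d(t,A)\le2^{-i-3}$, and $\phi_A(t)=0$ if $d(t,A)\ge2^{-i-2}$. Property (a) is clear. We round $m_A$ at the end.

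We check (b) for this tree. Let $|y_A|\le2^{-i}$ on $\cA_i$, and let $r:=d(s,t)>0$. The levels with $2^{-i}\le16r$ contribute at most $64r$ to $\sum_A|y_A||\phi_A(s)-\phi_A(t)|$. At any other level, $\phi_A(s)\ne\phi_A(t)$ forces $2^{-i-4}<d(s,A)<2^{-i-1}$. Such a cell is unique in its level, and $d(s,A)=d(s,S)$. So there are at most three such cells in all, and each contributes at most $8r$.

\emph{Step 3: the Gaussian lower bound.} Choose a branch from the root $S$ downwards, as follows. Given the current cell $A'\in\cA_{i-1}$, put $p_A:=\nu(A)/\nu(A')$ for its children $A\in\cA_i$. Select the child that minimizes $-p_A^{-1}\log\Phi(g_A)$, where $\Phi$ is the standard normal distribution function. The minimum $\tau_i$ is a standard exponential variable, because $\sum_Ap_A=1$. The selected child satisfies $1-\Phi(g_A)\le p_A\tau_i$ and $\Phi(g_A)\ge e^{-\tau_i}$. Since $1-\Phi(g)\ge ce^{-g_+^2}$ and $\Phi(g)\le e^{-g_-^2/2}$ for all $g$, it follows that
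$$
g_A\ge(\log1/p_A)^{1/2}-C\tau_i^{1/2}\,.
$$
Let $t$ lie in the last selected cell, and write $\ell_i=\ell_i(t)$, so that $\log1/p_A=\ell_i-\ell_{i-1}$. Apply $(1-x)^{1/2}\ge1-x^\theta$ to $x=(i^\kappa+\ell_{i-1})/m_A\in[0,1]$. This gives
$$
m_A^{\theta-1/2}(\ell_i-\ell_{i-1})^{1/2}\ge(i^\kappa+\ell_i)^\theta-(i^\kappa+\ell_{i-1})^\theta\ge\ell_i^\theta-\ell_{i-1}^\theta-i^{\kappa\theta}\,.
$$
Summation by parts and \eqref{branch} show that $\sum_{i\in I}w_i(\ell_i^\theta-\ell_{i-1}^\theta)\ge(1-q_1)c'$. On $S$, $\phi_A$ is the indicator of $A$. Evaluating at $t$ and using $m_A^{\theta-1/2}\le1$, we get
\begin{equation}\label{lower}
E\Bigl\|\sum_{i\in I}w_iY_i\Bigr\|\ge(1-q_1)c'-\sum_{i>i_0}w_i(i^{\kappa\theta}+C)\,.
\end{equation}
The last sum tends to $0$ as $i_0\to\infty$.

\emph{Step 4: combining the trees.} Take sets $F_l$ as in \eqref{bigF} with diameters tending to $0$. By compactness, we may assume that they converge to a point $t_0$. From each $\cA_i$ delete the cell, if there is one, with $d(t_0,A)\le2^{-i-1}$. This lowers the left side of \eqref{lower} by at most $\sum_{i>i_0}w_i$.

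The remaining functions of the $l$-th tree vanish near $t_0$. They also vanish outside a ball around $t_0$ whose radius tends to $0$ with $l$. Along a subsequence, therefore, different trees have disjoint supports and disjoint intervals of levels, and (c) holds. Only two trees can contribute at a given pair of points, so (b) holds with twice the constant. Finally, round each $m_A$ up to a power of $2$. This preserves (a), and by the contraction principle it lowers $E\|G_l\|$ by a factor of at most $\sqrt2$.
\end{proof}

Let $(\vep_A)$ be Rademacher variables and $U$ be uniform on $(0,1)$, all independent. Both examples use the symmetric random functions
\begin{equation}\label{Vi}
V_i:=\sum_{A\in\cA_i}\vep_A\one(U\le m_A^{2\theta-1})\phi_A\,.
\end{equation}
Note that $\|V_i\|\in\{0,1\}$, that $\Lip(V_i)\le C2^i$, and that $V_i$ has the same covariance as $Y_i$. When $\theta=1/2$, the indicators in \eqref{Vi} equal $1$.

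\subsection*{Example 1} Suppose that $\MM(2^{-i\alpha/2},1/2)$ fails, and let $(M_n)$ be hard. Apply Lemma \ref{l:tree} with $w_i=2^{-i\alpha/2}$, $\theta=1/2$ and $\kappa=0$. Put
$$
p_i:=\frac{2^{-i\alpha}}{(E\|G_l\|)^2}\quad(i\in I_l)\,,\qquad s_l:=\sum_{i\in I_l}p_i\,,\qquad\tilde G_l:=\sum_{i\in I_l}p_i^{1/2}Y_i\,.
$$
Then $E\|\tilde G_l\|=1$, $p_i\le C2^{-i\alpha}$ and $s_l\le C2^{-l\alpha}$.

Let $n_1<n_2<\cdots$ be integers, to be chosen shortly, and put $z_l:=M_{n_l}$. Define $H$ as a mixture. For each $l$ and $i\in I_l$, it equals $z_lV_i$ with probability $p_iz_l^{-\alpha}$. With the remaining probability it is a constant function, whose value is symmetric Pareto with index $\alpha$. Thus
$$
H=\eta+\sum_lW_l\,,
$$
where $\eta$ is the constant part, $W_l$ is the part coming from $I_l$, and at most one term is non-zero. Let $Q_{l,n}$ be the sum of the $W_l$-parts of $H_1,\ldots,H_n$.

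The law of $z_l^{-1}\lambda_{n_l}^{-1/2}Q_{l,n_l}$ depends only on $l$ and $n_l$. This vector lies in a fixed finite-dimensional space, has the covariance of $\tilde G_l$, and has summands of norm at most $\lambda_{n_l}^{-1/2}$. By Lindeberg's theorem, we can choose $n_l$ so large that
\begin{equation}\label{prokh}
\text{$z_l^{-1}\lambda_{n_l}^{-1/2}Q_{l,n_l}$ and $\tilde G_l$ are within Prokhorov distance $1/l$.}
\end{equation}
We also require that $z_l$ increases and that $\sum_ls_lz_l^{-\alpha}<1$, so that the mixture exists.

We show that $H\in\cL_\alpha(T)$. The component $z_lV_i$ has Lipschitz constant at most $Cz_l2^i$, and probability at most $C(z_l2^i)^{-\alpha}$. The numbers $z_l2^i$ at least double from one level to the next. This gives \eqref{tail}.

The real variable $\eta$ is in the domain of normal attraction of a S$\alpha$S law. So \eqref{DNA} holds, with $a_n=0$ and a one-dimensional limit, once we show that
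\begin{equation}\label{negl}
n^{-1/\alpha}\sum_lQ_{l,n}\longrightarrow0\quad\text{in probability.}
\end{equation}
For $\alpha<1$, this follows from $E\|\sum_lW_l\|^\alpha\le\sum_ls_l<\infty$ and the Marcinkiewicz strong law, applied to the norms.

Let $\alpha\ge1$. Fix $l$ and put $v:=nz_l^{-\alpha}$. The number $N_i$ of observations drawn from the component $z_lV_i$ is binomial with mean $vp_i$. Hence $E\|Q_{l,n}\|\le z_lvs_l$. For a second bound, note that
$$
E\bigl(N_i^{1/2}-(vp_i)^{1/2}\bigr)_+\le\min\{EN_i,\,(vp_i)^{-1/2}E|N_i-vp_i|\}\le\min\{vp_i,1\}\,,
$$
and that $E\|Y_i\|\le p_i^{-1/2}$. Condition on $(N_i)$, dominate the signs by normal variables, and use the contraction principle. This gives
\begin{align*}
z_l^{-1}E\|Q_{l,n}\|&\le CE\Bigl\|\sum_{i\in I_l}N_i^{1/2}Y_i\Bigr\|\\
&\le Cv^{1/2}E\|\tilde G_l\|+C\sum_{i\in I_l}p_i^{-1/2}\min\{vp_i,1\}\le Cv^{1/2}\,,
\end{align*}
because $(p_i)_{i\in I_l}$ is geometric with ratio $2^{-\alpha}$. Combining the two bounds,
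$$
n^{-1/\alpha}E\|Q_{l,n}\|\le Cv^{-1/\alpha}\min\{vs_l,v^{1/2}\}\le Cs_l^{2/\alpha-1}\,.
$$
The right side is summable in $l$, and the middle term tends to $0$ as $n\to\infty$ for each $l$. Dominated convergence proves \eqref{negl}.

Suppose now that \eqref{CLT} holds. At $n=n_l$, truncation leaves $W_l$ unchanged. By symmetry of the other components, $2Q_{l,n_l}-S_{n_l}$ has the same law as $S_{n_l}$. Hence $B_{n_l}^{-1}Q_{l,n_l}$ is tight, and by \eqref{prokh}, a subsequence of $(\tilde G_l)$ converges in law. Its limit is $0$, since $E\tilde G_l(t)^2\le s_l\to0$ for every $t$. But centered Gaussian vectors that tend to $0$ in probability do so in mean, whereas $E\|\tilde G_l\|=1$. This contradiction proves Theorem \ref{t1}(2).

\subsection*{Example 2} Assume the hypothesis of Theorem \ref{t2}(2), or its counterpart for $\alpha=1$. We apply Lemma \ref{l:tree} with the following parameters:
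$$
\begin{array}{llll}
\alpha>1:&w_i=2^{-i\alpha/2},&\theta=1-\alpha/2,&\kappa=2/(\alpha-1);\\
\alpha=1:&w_i=i^{-1}2^{-i/2},&\theta=1/2,&\kappa=0;\\
\alpha<1:&w_i=c_i2^{-i\alpha/2},&\theta=1/2,&\kappa=0.
\end{array}
$$
In the last line, $(c_i)\in\ell_2$ is a sequence for which \eqref{stablecond} fails. We first replace it by the larger sequence $\sum_j2^{-\alpha|i-j|/4}c_j$. This is still in $\ell_2$, and it makes $w_{i+1}/w_i$ lie between $2^{-3\alpha/4}$ and $2^{-\alpha/4}$.

For each $i$, let $r_{i1}>r_{i2}>\cdots$ be a Poisson process on $(0,\infty)$ with intensity $\alpha r^{-1-\alpha}dr$, and let $V_{i1},V_{i2},\ldots$ be copies of $V_i$, all independent. The finite-dimensional LePage series
$$
\sum_jr_{ij}V_{ij}=:\sum_{A\in\cA_i}\zeta_A\phi_A
$$
converges almost surely to a S$\alpha$S vector. Define
\begin{equation}\label{Hstable}
H:=\sum_iw_i^{2/\alpha}\sum_{A\in\cA_i}\zeta_A\phi_A\,.
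\end{equation}
We shall prove that
\begin{equation}\label{bdd}
\sup_i\,2^iw_i^{2/\alpha}\max_{A\in\cA_i}|\zeta_A|<\infty\quad\text{almost surely.}
\end{equation}
By (a) and (b), the series \eqref{Hstable} then converges uniformly, and $H$ is a S$\alpha$S process with Lipschitz paths.

For $\alpha<1$, the $i$-th term in \eqref{bdd} is at most $c_i^{2/\alpha}\sum_jr_{ij}$. These are independent positive $\alpha$-stable variables, and $\sum_ic_i^2<\infty$. So even their sum is finite.

For $\alpha>1$, we have $2^iw_i^{2/\alpha}=1$ and $2\theta-1=1-\alpha$. Fix $i$ and $m$, and consider the cells $A\in\cA_i$ with $m_A=m$. By (a), there are at most $e^m$ of them. Their coefficients $\zeta_A$ are randomly signed sums of the points of one and the same thinned Poisson process, with intensity $m^{1-\alpha}\alpha r^{-1-\alpha}dr$. We split these points into three ranges.

There is a point above $1$ with probability at most $m^{1-\alpha}$. The sum of the points in $(1/m,1]$ has mean at most $\alpha/(\alpha-1)$ and variance at most $Cm^{1-\alpha}$. The signed sum $\zeta_A'$ of the points in $(0,1/m]$ satisfies
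\begin{equation}\label{mgf}
\log Ee^{\pm m\zeta_A'}=\int_0^{1/m}(\cosh(mr)-1)m^{1-\alpha}\alpha r^{-1-\alpha}\,dr\le\frac{\alpha m}{2-\alpha}\,.
\end{equation}
So $|\zeta_A'|$ exceeds $2+\alpha/(2-\alpha)$ with probability at most $2e^{-2m}$. Use Chebyshev's inequality for the second range, and a union bound over the cells for the third. For a constant $K$ depending only on $\alpha$, this gives
$$
P\bigl(|\zeta_A|>K\text{ for some }A\in\cA_i\text{ with }m_A=m\bigr)\le Cm^{1-\alpha}\,.
$$
The sum of these bounds over dyadic $m\ge i^\kappa$ is at most $Ci^{-2}$. The Borel--Cantelli lemma proves \eqref{bdd}.

For $\alpha=1$, we have $2^iw_i^2=i^{-2}$. The cells of $\cA_i$ are more than $2^{-i}$ apart, so $|\cA_i|\le{\mathcal N}(2^{-i-1})\le e^m$, where $m:=2^{bi}$ for a suitable constant $b\ge1$. We split the points $r_{ij}$ at $i^2$ and $1/m$. There is a point above $i^2$ with probability at most $i^{-2}$. The sum of the points in $(1/m,i^2]$ has mean $\log(mi^2)\le Ci$ and variance at most $i^2$. The remaining points obey \eqref{mgf}. Hence $\max_{A\in\cA_i}|\zeta_A|\le Ci^2$ except with probability $Ci^{-2}$, and \eqref{bdd} follows again.

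The characteristic functional of $H$ is $\exp(-c\sum_iw_i^2E|f(V_i)|^\alpha)$. Its spectral measure $\sigma$ is therefore proportional to the restriction of $\sum_iw_i^2P(V_i\in\cdot)$ to the unit sphere. Consequently,
$$
\int f^2\,d\sigma=c\sum_iw_i^2Ef(V_i)^2=c\sum_lEf(G_l)^2\,,\qquad f\in C(T)'\,.
$$
Suppose that \eqref{CLT} holds for some hard sequence. By \eqref{fdd}, a Gaussian measure on $C(T)$ then has covariance $\sum_lEf(G_l)^2$. By the It\^o--Nisio theorem, the series $\sum_lG_l$ converges almost surely, and so $E\|G_l\|\to0$. This contradicts (c), and the proof of Theorem \ref{t2} is complete.

\medskip
This example also shows that the type $2$ theorem of \cite{C} does not extend from spaces to operators, when truncation is done in the norm of the target space. Take $T=[0,1]$ with the modulus $(\log1/h)^{-\beta}$, where $\alpha<1$ and $1/2<\beta\le1/\alpha$. Let $\mathcal E$ be the closed span of the functions $\phi_A$ for the norm $\|\cdot\|+\Lip(\cdot)$. The series \eqref{Hstable} converges absolutely in this norm, so $H$ is a stable vector of the separable Banach space $\mathcal E$. The inclusion of $\mathcal E$ in $C[0,1]$ has type $2$ because $\beta>1/2$ \citep{Z}. Yet \eqref{CLT} fails for every hard sequence.

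\end{document}
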